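# Optimal Risk Bounds on Aleatoric Uncertainty Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

In regression, aleatoric uncertainty is described by the conditional variance of the response. Existing PAC guarantees for recovering it over general hypothesis classes concern estimators that fit the squared residuals of an estimated mean, by Gaussian likelihood or by moment matching. In this work we determine the minimax sample complexity of the problem up to universal constants. Suppose the mean class has pseudo-dimension $d$ and range $[-1,1]$, the variance class has pseudo-dimension $k$ and range $[m,M]$ with $M\ge 2m$, and the noise is bounded by $\sqrt M$. For small $\varepsilon$, recovering the variance to squared error $\varepsilon$ with confidence $1-\delta$ takes

$$\Theta\Big(\frac{M}{\varepsilon}\Big[Mk\log\frac{M^2}{\varepsilon}+(M\wedge 1)\,d+M\log\frac1\delta\Big]\Big)$$

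samples. We obtain equally sharp results for the precision, the standard deviation and the relative error. The upper bounds need only a fourth-moment condition, and they assume no accurate estimate of the mean. They are attained by comparing variance candidates in pairs and refitting the mean within each comparison. Finally, we prove that the usual procedure, least squares followed by either likelihood or moment matching, is suboptimal by an unbounded factor.

## 1 INTRODUCTION

The uncertainty of a prediction has two sources. Epistemic uncertainty reflects limited data and shrinks as the sample grows. Aleatoric uncertainty belongs to the data-generating process (DGP) and can only be measured. It usually varies with the input, so measuring it is a learning problem in its own right (Kendall and Gal, 2017). We consider the heteroscedastic model

$$Y=\mu^\star(X)+\xi,\qquad \mathbb E[\xi\mid X]=0,\qquad \mathbb E[\xi^2\mid X]=v^\star(X). \tag{1}$$

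The mean $\mu^\star$ lies in a class of pseudo-dimension $d$, and the variance $v^\star$ lies in a class of pseudo-dimension $k$.

Zhang et al. (2023) gave PAC bounds for this model under bounded noise. Given an $\varepsilon$-accurate estimate of the mean, they showed that $O(\varepsilon^{-2})$ samples suffice for two empirical risk minimizers. The Gaussian negative log-likelihood (NLL) recovers the precision $1/v^\star$, and the moment-matching (MSE) loss recovers $v^\star$. They asked for one procedure that is accurate at both low and high variance. Zhang et al. (2025) improved the rate of the NLL estimator to $\tilde O(1/\varepsilon)$. These upper bounds leave open the optimal dependence on $d$, $k$ and the range of the variance, including the logarithmic factors. We determine all of these.

**Summary of Contributions.**

- We prove matching upper and lower bounds on the sample complexity, with universal constants (Theorems 1 and 2, Table 1). The upper bound allows heavy-tailed noise and uses no sample splitting.
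- The two classes enter differently. The factor $\log(1/\varepsilon)$ is necessary for $k$ and absent for $d$. For the precision, the term in $d$ also stops growing with the noise bound once $M\ge1$.
- One estimator is optimal for the variance and the precision simultaneously when $\varepsilon$ is small (Corollary 1). This gives a minimax answer to the question of Zhang et al. (2023).
- A better analysis of the usual two-stage estimators cannot give these bounds. After a least-squares fit of the mean, both the NLL and the MSE estimator can lose a factor $M\log(n/(Md))$ in precision error (Theorem 3).

**Table 1.** Sample sizes for squared error $\varepsilon$ when $m\le1\le M$ and $|\xi|\le\sqrt M$, with $l=\log(2/\delta)$. The middle column is as stated in that paper, where the constant of the Rademacher lemma may also depend on $M$. The last column holds in the range of Corollary 1.

| Target | Zhang et al. (2023), given an accurate mean | This work, necessary and sufficient |
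|---|---|---|
| $v^\star$ | $\dfrac{M^2k+M^3d+M^4l}{\varepsilon^2}$ | $\dfrac{M^2k\log(M^2/\varepsilon)+Md+M^2l}{\varepsilon}$ |
| $1/v^\star$ | $\dfrac{(m^{-6}+M^2m^{-4})k+(m^{-2}+M)d+M^2m^{-2}l}{m^6\varepsilon^2}$ | $\dfrac{Mk\log(1/(m^2\varepsilon))+d+Ml}{m^3\varepsilon}$ |

## 2 RELATED WORK

Three lines of work are relevant: residual-based estimation, the effect of an unknown mean, and estimation by pairwise tests.

### 2.1 Likelihood and Moment Matching Methods

Regressing squared residuals on the input is classical (Fan and Yao, 1998). For classes of finite pseudo-dimension, the closest results are Theorems 1 and 2 of Zhang et al. (2023) and Theorem 4.6 of Zhang et al. (2025). The latter obtains the fast rate from a Bernstein-type condition, with uniformly bounded standardized residuals. Madrid Padilla et al. (2024) treat general classes and unbounded noise, and Foster and Syrgkanis (2023) give a general theory of learning with a nuisance function. All of these bounds pass through the error of a single fitted mean. Our family of losses is related to the $\beta$-NLL objective of Seitzer et al. (2022), which interpolates between likelihood and moment matching.

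### 2.2 The Effect of an Unknown Mean

Wang et al. (2008) and Shen et al. (2020) prove lower bounds over Hölder classes by letting a random mean imitate noise, and we follow this principle. Aronow and Lopatto (2026) and Dobriban et al. (2026) study a constant variance under random design. Kong and Valiant (2018) show that in isotropic linear models the noise level can be estimated from about $\sqrt d$ samples. Theorem 2 shows that general classes require linear dependence on $d$.

Our construction combines hyperplanes over finite fields with the soft-covering argument of information theory (Wyner, 1975; Han and Verdú, 1993). Linear functions over finite fields are familiar hard instances in sample-based testing (Goldreich and Ron, 2016). The logarithmic factor on $k$ comes from a sparse construction of the type used by Massart and Nédélec (2006) and Rakhlin et al. (2017).

### 2.3 Estimation by Pairwise Tests

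Building estimators from tests goes back to Le Cam (1973). The min–max form used below appears in Audibert and Catoni (2011), together with truncation, and in Baraud et al. (2017). Our maximal inequality adapts the arguments of Giné and Koltchinskii (2006) and van der Vaart and Wellner (2011). The new ingredients in our upper bound are the test itself, which refits the mean at a truncation level set by the two candidates, and an entropy bound that treats the two classes at different scales.

## 3 PRELIMINARIES

**Notation.** We write $a\vee b$ and $a\wedge b$ for maximum and minimum, and $[q]=\{1,\dots,q\}$. The law of $Z=(X,Y)$ is $P$, the empirical measure of $n$ i.i.d. copies is $P_n$, and $\|h\|_n^2=P_nh^2$. The covering number $\mathcal N(\eta,\mathcal H)$ is taken in $\|\cdot\|_n$, with centers in $\mathcal H$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. As usual, suprema and estimators are assumed measurable; countable classes suffice.

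**Problem Setup.** The learner knows a class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ and a class $\mathcal G$ of functions $\mathcal X\to[m,M]$, where $0<m<M$. Their pseudo-dimensions are at most $d\ge1$ and $k\ge1$.

**Assumption 1.** *In model (1), $\mu^\star\in\mathcal F$, $v^\star\in\mathcal G$, and*

$$\mathbb E[\xi^4\mid X]\le v^\star(X)\,N(v^\star(X)),$$

*where the known function $N$ is either* (N1) $N(u)=M$, *or* (N2) $N(u)=\kappa u$ *with $\kappa\ge1$.*

The moment condition holds whenever $\xi^2\le N(v^\star(X))$. Thus (N1) contains the model $|\xi|\le\sqrt M$ of Zhang et al. (2023). Case (N2) contains bounded standardized noise, Gaussian noise ($\kappa=3$) and Student $t_8$ noise ($\kappa=4.5$). In both cases, on $[m,M]$, the function $N$ is nondecreasing, $N(u)/u$ is nonincreasing, and $N(u)\ge u$.

For $\gamma\in\{0,1,2\}$ define

$$\ell_\gamma(a,b)=\frac{(a-b)^2}{(a\vee b)^\gamma},\qquad L_\gamma(v)=\mathbb E_X\,\ell_\gamma\big(v(X),v^\star(X)\big).$$

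Here $\ell_0$ is the squared error of the variance and $\ell_2$ is the squared relative error. The loss $\ell_1$ is within a factor of four of $(\sqrt a-\sqrt b)^2$. On $[m,M]$,

$$\ell_0\le M\ell_1,\qquad (1/a-1/b)^2\le \ell_2(a,b)/m^2\le \ell_1(a,b)/m^3. \tag{2}$$

Let $s_0=s_1=M$ and $s_2=m$, and put

$$\Lambda=s_\gamma^{1-\gamma}N(s_\gamma),\qquad \beta=s_\gamma^{1-\gamma}\big(N(s_\gamma)\wedge1\big),\qquad D=s_\gamma^{2-\gamma}.$$

These are the maxima over $u\in[m,M]$ of $u^{1-\gamma}N(u)$, $u^{1-\gamma}(N(u)\wedge1)$ and $u^{2-\gamma}$, respectively. In particular $\beta\le\Lambda$ and $\ell_\gamma\le D$.

### 3.1 Complexity of Function Classes

**Definition 1** (Pseudo-dimension). *A class $\mathcal H$ shatters $x_1,\dots,x_p$ if there are thresholds $t_1,\dots,t_p$ such that every binary vector equals $(\mathbf 1\{h(x_i)>t_i\})_{i\le p}$ for some $h\in\mathcal H$. The pseudo-dimension of $\mathcal H$ is the largest such $p$.*

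The upper bound uses pseudo-dimension only through the following consequence of a standard covering estimate.

**Lemma 1.** *Let $\mathcal H$ have pseudo-dimension at most $p\ge1$ and take values in a compact interval $I$. Suppose that for each $z=(x,y)$ the map $t\mapsto\Psi(z,t)$ satisfies $|\Psi(z,t)|\le G(z)$ and is monotone on each of at most $q$ intervals partitioning $I$. Then, for all $\eta>0$,*

$$\log\mathcal N\big(\eta,\{z\mapsto\Psi(z,h(x)):h\in\mathcal H\}\big)\le C_q\,p\log(e+\|G\|_n/\eta),$$

*where $C_q$ depends only on $q$.*

## 4 MAIN RESULTS

**The Estimator.** Fix $\gamma$ and let $K=1000$. For two candidate variances $a,b\in[m,M]$, set

$$u=a\vee b,\qquad \theta=\frac{|a-b|}{u},\qquad w=\theta u^{1-\gamma},\qquad T=\frac{KN(u)}{\theta}.$$

For a response $y$ and a candidate mean $t\in[-1,1]$, set

$$\chi=\mathbf 1\{\theta\,(u\vee|y|)\le K\},\qquad R(y,t)=(y-t\chi)^2\wedge T .$$

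Thus $R$ is a truncated squared residual. The mean is not subtracted when the response is very large, or when the candidates are so far apart that the mean is irrelevant. When $a=b$, every product with $w$ is zero.

For $v,v'\in\mathcal G$, evaluate these quantities at $(a,b)=(v(X),v'(X))$ and define

$$S(v,v')=\inf_{f\in\mathcal F}P_n\Big[\mathbf 1\{v<v'\}\,w\Big(R(Y,f(X))-\frac{v+v'}{2}\Big)\Big],\qquad \Upsilon(v)=\sup_{v'\in\mathcal G}\big[S(v,v')-S(v',v)\big].$$

The difference $S(v,v')-S(v',v)$ measures the evidence for $v'$ against $v$. The estimator $\widehat v_\gamma$ is any element of $\mathcal G$ with $\Upsilon(\widehat v_\gamma)\le\inf_{\mathcal G}\Upsilon+\Lambda/n$. It does not use $d$, $k$, $\varepsilon$ or $\delta$.

**A Road Map.** When $v$ is compared with $v^\star$, the signal has order $L_\gamma(v)$. The weight $w$ scales the fluctuation over the entire mean class down to order $\sqrt{\beta L_\gamma(v)d/n}$. We therefore never localize around $\mu^\star$, and no logarithm multiplies $d$.

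To make this precise, take $b=v^\star(x)$ and $\xi=y-\mu^\star(x)$. Let $\zeta=|\xi|+4\sqrt b$ and $\zeta_t=|y-t|\wedge\zeta$, and define

$$J(z,a)=\operatorname{sgn}(b-a)\,w\Big(R(y,\mu^\star(x))-\frac{a+b}2\Big),\qquad H(z,a,t)=\mathbf 1\{a<b\}\,w\chi\,\big[(\xi^2\wedge T)-(\zeta_t^2\wedge T)\big].$$

Write $J_v(z)=J(z,v(x))$ and $H_{v,f}(z)=H(z,v(x),f(x))$. Since $\zeta_t\le|y-t|$, we have $w\,[R(y,\mu^\star(x))-R(y,t)]\le H(z,a,t)$ for $a<b$. Use this in $S(v,v^\star)$, and take $f=\mu^\star$ in $S(v^\star,v)$. This gives

$$S(v,v^\star)-S(v^\star,v)\ \ge\ P_nJ_v-\sup_{f\in\mathcal F}P_nH_{v,f}. \tag{3}$$

The next two propositions control the right side. All proofs are in the appendices.

**Proposition 1** (Population Margin). *Under Assumption 1, $PJ_v-PH_{v,f}\ge0.3\,L_\gamma(v)$ for all $v\in\mathcal G$ and $f\in\mathcal F$.*

**Proposition 2** (Statistical Error). *Under Assumption 1, let $r,t>0$ and*

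$$W_r=\sup_{L_\gamma(v)\le r}|(P_n-P)J_v|+\sup_{L_\gamma(v)\le r,\ f\in\mathcal F}|(P_n-P)H_{v,f}|.$$

*With probability at least $1-2e^{-t}$,*

$$W_r\le C\big(\sqrt{r\phi}+\phi\big),\qquad\text{where }\ \phi=\frac{\Lambda k\log(e+D/r)+\beta d+\Lambda t}{n}.$$

Both main theorems are stated in terms of

$$\mathfrak n_\gamma(\varepsilon,\delta)=\frac{\Lambda k\log(e+D/\varepsilon)+\beta d+\Lambda\log(1/\delta)}{\varepsilon}.$$

**Theorem 1** (Risk Bound). *Suppose Assumption 1 holds. Let $\varepsilon>0$ and $\delta\in(0,1)$. If $n\ge C\,\mathfrak n_\gamma(\varepsilon,\delta)$, then $L_\gamma(\widehat v_\gamma)\le\varepsilon$ with probability at least $1-\delta$.*

**Theorem 2** (Matching Lower Bound). *Let $M\ge2m$, and in case* (N2) *let $\kappa\ge2$. Let $\delta\le1/8$ and $\varepsilon\le c\,s_\gamma^{-\gamma}(s_\gamma\wedge1)^2$. For all $d,k\ge1$ there are a finite set $\mathcal X$, a law of $X$, and classes $\mathcal F,\mathcal G$ as in Section 3 with the following property. Suppose an estimator achieves $L_\gamma(\widehat v)\le\varepsilon$ with probability at least $1-\delta$ for every DGP with this law of $X$ and with $\mu^\star\in\mathcal F$, $v^\star\in\mathcal G$ and $\xi^2\le N(v^\star(X))$. Then $n\ge c\,\mathfrak n_\gamma(\varepsilon,\delta)$. The estimator may be randomized and may output any positive function.*

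The *minimax sample complexity* is the least $n$ such that every admissible pair of classes has an estimator meeting the target on every admissible DGP. In the range of Theorem 2, it is of order $\mathfrak n_\gamma(\varepsilon,\delta)$ for the loss $L_\gamma$. This holds both for bounded noise and under the fourth-moment condition. For the model of Zhang et al. (2023) we obtain the following.

**Corollary 1** (Variance and Precision). *Let $|\xi|\le\sqrt M$, $M\ge2m$ and $\delta\le1/8$.*

*(i) For $\varepsilon\le c(M\wedge1)^2$, the minimax sample complexity of $\mathbb E_X(\widehat v-v^\star)^2\le\varepsilon$ is of order*

$$\frac M\varepsilon\Big[Mk\log\frac{M^2}\varepsilon+(M\wedge1)d+M\log\frac1\delta\Big].$$

*(ii) For $\varepsilon\le c(m\wedge1)^2/m^4$, the minimax sample complexity of $\mathbb E_X(1/\widehat v-1/v^\star)^2\le\varepsilon$ is of order*

$$\frac1{m^3\varepsilon}\Big[Mk\log\frac1{m^2\varepsilon}+(M\wedge1)d+M\log\frac1\delta\Big].$$

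*(iii) The single estimator $\widehat v_1$ attains (i). It also attains (ii) if, in addition, $\varepsilon\le1/(mM)$.*

**Remark 1.** Learning the mean to squared error $\varepsilon$ can require order $d\log(1/\varepsilon)/\varepsilon$ samples, even with bounded responses (Rakhlin et al., 2017). When $d\gg k$, Theorem 1 therefore applies at sample sizes where an $\varepsilon$-accurate mean cannot be guaranteed.

**Remark 2.** In case (N2) with $\gamma=2$, we have $\Lambda=\kappa$, $\beta\le\kappa$ and $D=1$. So $C\kappa\,[k\log(e+1/\varepsilon)+d+\log(1/\delta)]/\varepsilon$ samples give squared relative error $\varepsilon$, whatever the values of $m$ and $M$.

## 5 COMPARISON WITH TWO-STAGE ESTIMATORS

The standard procedure, used in the experiments of Zhang et al. (2023), first computes $\widehat\mu\in\arg\min_{f\in\mathcal F}P_n(Y-f)^2$. It then minimizes over $v\in\mathcal G$ one of

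$$P_n\Big[\log v+\frac{(Y-\widehat\mu)^2}{v}\Big]\quad\text{(NLL)},\qquad P_n\big[v-(Y-\widehat\mu)^2\big]^2\quad\text{(MSE)}.$$

Its weakness is that overfitting in a noisy region can move $\widehat\mu$ in a quiet region, where the error is then read as variance.

**Theorem 3** (Suboptimality of Two-Stage Estimation). *Let $m=1$, $M\ge4$, $k=1$, $d\ge2$ and $n\ge CMd$. There are classes and a DGP with $\mu^\star\in\mathcal F$, $v^\star\in\mathcal G$ and $\xi^2=v^\star(X)$ such that, with probability at least $1/2$, both two-stage estimators satisfy*

$$\mathbb E_X(\widehat v-v^\star)^2\ \ge\ \mathbb E_X(1/\widehat v-1/v^\star)^2\ \ge\ c\,\frac{Md}{n}\log\frac n{Md}.$$

On the same instance, at constant confidence, Theorem 1 gives precision error $O((d+M\log n)/n)$ and variance error $O((Md+M^2\log n)/n)$. For $d\ge M\log n$, the two-stage estimators thus lose a factor of order $M\log(n/(Md))$ for the precision and $\log(n/(Md))$ for the variance.

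## 6 CONCLUSION & FUTURE WORKS

We have determined, up to universal constants, the sample complexity of recovering a variance function to small error over classes of finite pseudo-dimension. Refitting the mean inside each comparison attains this complexity, and the standard two-stage procedure does not.

The optimality is in the worst case over classes, so particular classes can be easier. The estimator is a min–max problem, and we make no claim about its computational cost. Efficient versions, and oracle inequalities for misspecified classes, are natural next steps.

## References

Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. *arXiv:2607.13170*.

Audibert, J.-Y. and O. Catoni (2011). Robust linear least squares regression. *Annals of Statistics 39*.

Baraud, Y., L. Birgé, and M. Sart (2017). A new method for estimation and model selection: $\rho$-estimation. *Inventiones Mathematicae 207*.

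Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique 334*.

Dobriban, E., R. Mukherjee, J. M. Robins, and Z. Wang (2026). Improved variance estimation in homoskedastic nonparametric random-design regression via a two-scale approach. *arXiv:2609.08783*.

Fan, J. and Q. Yao (1998). Efficient estimation of conditional variance functions in stochastic regression. *Biometrika 85*.

Foster, D. J. and V. Syrgkanis (2023). Orthogonal statistical learning. *Annals of Statistics 51*.

Giné, E. and V. Koltchinskii (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability 34*.

Goldreich, O. and D. Ron (2016). On sample-based testers. *ACM Transactions on Computation Theory 8*.

Han, T. S. and S. Verdú (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory 39*.

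Kendall, A. and Y. Gal (2017). What uncertainties do we need in Bayesian deep learning for computer vision? *NeurIPS*.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics 1*.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Madrid Padilla, C. M., O. H. Madrid Padilla, Y. L. Kei, Z. Zhang, and Y. Chen (2024). Confidence interval construction and conditional variance estimation with dense ReLU networks. *arXiv:2412.20355*.

Massart, P. and É. Nédélec (2006). Risk bounds for statistical learning. *Annals of Statistics 34*.

Rakhlin, A., K. Sridharan, and A. B. Tsybakov (2017). Empirical entropy, minimax regret and minimax risk. *Bernoulli 23*.

Seitzer, M., A. Tavakoli, D. Antic, and G. Martius (2022). On the pitfalls of heteroscedastic uncertainty estimation with probabilistic neural networks. *ICLR*.

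Shen, Y., C. Gao, D. Witten, and F. Han (2020). Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics 48*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

van der Vaart, A. W. and J. A. Wellner (2011). A local maximal inequality under uniform entropy. *Electronic Journal of Statistics 5*.

Wang, L., L. D. Brown, T. T. Cai, and M. Levine (2008). Effect of mean on variance function estimation in nonparametric regression. *Annals of Statistics 36*.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory 21*.

Zhang, Y., J. Lin, F. Li, Y. Adler, K. Rasul, A. Schneider, and Y. Nevmyvaka (2023). Risk bounds on aleatoric uncertainty recovery. *AISTATS*, PMLR 206, 6015–6036.

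Zhang, Y., J. Lin, F. Li, S. Zheng, A. Raj, A. Schneider, and Y. Nevmyvaka (2025). Reweighting improves conditional risk bounds. *Transactions on Machine Learning Research*. arXiv:2501.02353.

## A PRELIMINARIES

We use the following standard facts. The symbols $\tau,\tau_i$ denote independent uniform random signs.

**(F1) Covering** (van der Vaart and Wellner, 1996, Theorem 2.6.7). If $\mathcal H$ has pseudo-dimension at most $p\ge1$ and $|h|\le G$ for all $h\in\mathcal H$, then $\log\mathcal N(\eta,\mathcal H)\le Cp\log(e+\|G\|_n/\eta)$.

**(F2) Chaining, symmetrization and contraction** (Ledoux and Talagrand, 1991). Suppose $|h|\le U$ for all $h\in\mathcal H$. Let $\rho=\sup_h\|h\|_n$ and $\mathfrak R=\mathbb E\sup_h|n^{-1}\sum_i\tau_ih(Z_i)|$. Then

$$\mathfrak R\le\frac C{\sqrt n}\,\mathbb E\int_0^\rho\sqrt{1+\log\mathcal N(\eta,\mathcal H)}\,d\eta,\qquad \mathbb E\sup_h|(P_n-P)h|\le2\mathfrak R,\qquad \mathbb E\rho^2\le\sup_hPh^2+8U\mathfrak R.$$

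**(F3) Talagrand's inequality** (Bousquet, 2002). In the setting of (F2), with probability at least $1-e^{-t}$,

$$\sup_h|(P_n-P)h|\le2\,\mathbb E\sup_h|(P_n-P)h|+C\sqrt{t\sup_hPh^2/n}+CUt/n.$$

**(F4) Testing** (Tsybakov, 2009, Chapter 2). Suppose a test identifies each law $\mathbb P_\omega$, $\omega\in\Omega$, with error probability at most $\delta$. Fano's inequality gives $(1-\delta)\log|\Omega|\le\max_\omega\mathrm{KL}(\mathbb P_\omega\|\bar{\mathbb P})+\log2$ for every law $\bar{\mathbb P}$. If $\Omega=\{0,1\}$, the Bretagnolle–Huber inequality gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\ge\log(1/(4\delta))$.

**Pointwise notation.** In the proofs of the upper bound, $\mathbb E_x$ is expectation given $X=x$. We write $b=v^\star(x)$, $\mu=\mu^\star(x)$, $\Delta=|a-b|=\theta u$ and $\ell=\ell_\gamma(a,b)$. The definitions give

$$w\Delta=\ell,\qquad w^2u=\ell\,u^{1-\gamma},\qquad wT=Ku^{1-\gamma}N(u),\qquad bN(b)/T\le\Delta/K. \tag{4}$$

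Minkowski's inequality and $b\le N(b)$ give

$$\mathbb E_x\zeta^2\le25\,b,\qquad \mathbb E_x\zeta^4\le625\,bN(b). \tag{5}$$

## B TECHNICAL LEMMAS

**Proof of Lemma 1.** Suppose first that $\Psi(z,\cdot)$ is nondecreasing for every $z$, and that the transformed class shatters $z_1,\dots,z_j$. Choose one $h$ for each of the $2^j$ patterns. At $x_i$, every chosen function with label $1$ is strictly larger than every chosen function with label $0$. Hence $\mathcal H$ shatters $x_1,\dots,x_j$, so $j\le p$ and (F1) applies.

In general, $\Psi(z,\cdot)$ has total variation at most $4qG(z)$. By the Jordan decomposition it is a difference of two nondecreasing functions, each bounded in absolute value by $(4q+1)G(z)$. Cover the two resulting classes at radius $\eta/4$ and take differences of centers. Moving these differences into the class at most doubles the radius $\eta/2$. ∎

**Lemma 2** (Maximal Inequality with Two Scales). *Suppose $|h|\le U$ and $Ph^2\le Ur$ for all $h\in\mathcal H$, and let $\rho=\sup_h\|h\|_n$. Suppose that for some $d\ge0$, $k\ge1$ and some function $G$, every sample satisfies*

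$$\log\mathcal N(\eta,\mathcal H)\le C\big[d\log(e+\rho/\eta)+k\log(e+\|G\|_n/\eta)\big]\quad\text{for all }\eta>0. \tag{6}$$

*Let $V=d+k\log(e+PG^2/(Ur))$. With probability at least $1-e^{-t}$,*

$$\sup_h|(P_n-P)h|\le C\sqrt{Ur(V+t)/n}+CU(V+t)/n.$$

*Proof.* Let $\psi(x,y)=x\,[d+k\log(e+y/x)]$, with $\psi(0,y)=0$. This function is the perspective of a concave function, so it is jointly concave. It is also nondecreasing in both arguments.

For $\eta\le\rho$ we have $e+\|G\|_n/\eta\le(e+\|G\|_n/\rho)(\rho/\eta)$. Hence the entropy integral in (F2) is at most $C\sqrt{\psi(\rho^2,P_nG^2)}$. By Jensen's inequality and the last part of (F2),

$$\mathfrak R^2\le\frac Cn\,\psi\big(Ur+8U\mathfrak R,\ PG^2\big)\le\frac{CU(r+8\mathfrak R)V}{n}.$$

Solving gives $\mathfrak R\le C\sqrt{UrV/n}+CUV/n$. Symmetrization and (F3) finish the proof. ∎

**Lemma 3** (The Variance Term). *We have $|J|\le K\Lambda$, $\ \mathbb E_xJ(Z,a)^2\le34\Lambda\ell$, and $\mathbb E_x\sup_aJ(Z,a)^2\le34\Lambda D$. For each $z$, the map $a\mapsto J(z,a)$ is piecewise monotone with a universally bounded number of pieces.*

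*Proof.* Write $R=R(y,\mu)$. Then $|J|\le w(R\vee u)\le wT\le K\Lambda$.

Next we show $R\le4\xi^2+u$. This is clear if $\chi=1$. If $\chi=0$, then $R\le y^2$ and $u\vee|y|>K$. When $|y|>K$ we have $y^2\le4\xi^2$, and when $u>K$ we have $y^2\le2\xi^2+2\le2\xi^2+u$.

It follows that $J^2\le32w^2\xi^4+2w^2u^2$. By (4), both $w^2\,\mathbb E_x\xi^4$ and $w^2u^2$ are at most $w^2uN(u)\le\Lambda\ell\le\Lambda D$. Since $w$ and $u$ do not depend on $y$, both moment bounds follow.

For the last claim, split $[m,M]$ at $b$. On each side, $u$, $\theta$, $w$ and $T$ are rational functions of $a$ of bounded degree. The value of $\chi$ and the active branch of the minimum in $R$ are therefore determined by the signs of boundedly many such functions. On each of the boundedly many resulting intervals, $J$ is rational of bounded degree, so it has boundedly many monotone pieces. ∎

**Lemma 4** (The Mean Term). *Let $F(z,a)=\sup_{|t|\le1}|H(z,a,t)|$.*

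*(i) $F\le8K\beta$ and $\mathbb E_xF(Z,a)^2\le2500\,\beta\ell$.*

*(ii) There is a function $\Phi(z,a)$, nonincreasing in $a$, such that*

$$\sup_{|t|\le1}|H(z,a,t)-H(z,a',t)|\le|\Phi(z,a)-\Phi(z,a')|.$$

*Moreover $0\le\Phi(z,a)\le G(z)$ for a function $G$ with $PG^2\le2500\,\Lambda D$.*

*Proof.* (i) We may assume $a<b$, so that $u=b$. Both $|\xi|$ and $\zeta_t$ lie in $[0,\zeta]$, and they differ by at most $|t-\mu|\le2$. Hence $F\le2w\,\zeta(\zeta\wedge2)$. By (4) and (5),

$$\mathbb E_xF^2\le4w^2\min\{625\,bN(b),\,100\,b\}\le2500\,w^2b\,(N(b)\wedge1)\le2500\,\beta\ell.$$

If $\chi=1$, then $|\xi|$ and $\zeta_t$ are at most $|y|+1\le2K/\theta$. So $|\xi^2-\zeta_t^2|\le8K/\theta$, and $F\le8Kb^{1-\gamma}$. Also $F\le wT=Kb^{1-\gamma}N(b)$. Together these give $F\le8K\beta$.

(ii) Put $\theta_a=(1-a/b)_+$ and $\chi_a=\mathbf 1\{\theta_a(b\vee|y|)\le K\}$. For every $a\in[m,M]$,

$$H(z,a,t)=b^{1-\gamma}\chi_a\Big[\big(\theta_a\xi^2\wedge KN(b)\big)-\big(\theta_a\zeta_t^2\wedge KN(b)\big)\Big].$$

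As a function of $\theta_a\in[0,1]$, the bracket is a difference of two nondecreasing $\zeta^2$-Lipschitz functions that vanish at zero. It is therefore $\zeta^2$-Lipschitz and bounded by $\zeta^2$ in absolute value. Both $\theta_a$ and $1-\chi_a$ are nonincreasing in $a$. So the claim holds with

$$\Phi=b^{1-\gamma}\zeta^2(\theta_a+1-\chi_a),\qquad G=2b^{1-\gamma}\zeta^2.$$

Finally, (5) gives $\mathbb E_xG^2\le2500\,b^{2-\gamma}\cdot b^{1-\gamma}N(b)\le2500\,D\Lambda$. ∎

The last lemma supplies the noise used in the lower bound. It describes a two-valued mean that adds a fixed amount of variance while revealing little information.

**Lemma 5.** *Let $s>0$ and $B\ge2s$. There are $A\in(0,1]$, a prime $Q$, and a centered variable $\xi$ of variance $\bar s\ge s$ with the following properties. Let $\Gamma\sim\mathrm{Bernoulli}(1/Q)$ be independent of $\xi$, let $\nu=\mathrm{Var}(A\Gamma)$, and let $I$ be the mutual information between $\Gamma$ and $A\Gamma+\xi$. Then*

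$$|\xi|+A\le\sqrt B,\qquad \bar s+\nu\le2s,\qquad \nu\ge\frac{s\wedge1}{100},\qquad I\le\frac{C\nu^2\log Q}{s\,(B\wedge1)}.$$

*Proof.* *Case $B\wedge1>4s$.* Take $\xi=\sqrt s\,\tau$ and $A=\frac12\sqrt{B\wedge1}$. Then $|\xi|+A\le\sqrt B$ and $A^2/s>1$. By Bertrand's postulate there is a prime $Q\in[A^2/s,\,2A^2/s]$, and then $\nu=A^2Q^{-1}(1-Q^{-1})\in[s/4,s]$. The mutual information is at most the entropy of $\Gamma$, so

$$I\le\frac{\log(eQ)}Q\le\frac{3\log Q}Q\le\frac{12\,s\log Q}{B\wedge1}.$$

Since $s\le16\nu^2/s$, the last claim follows.

*Case $B\wedge1\le4s$.* Take $Q=2$ and $A=\frac15\sqrt{s\wedge1}$, so that $\nu=(s\wedge1)/100$. Let $\xi=\sqrt s\,(\tau+\eta/5)$, where $\eta$ is independent of $\tau$ and has density $g(t)=\cos^2(\pi t/2)$ on $[-1,1]$. Then $s\le\bar s\le1.04s$ and $|\xi|+A\le1.4\sqrt s\le\sqrt B$.

Put $h=5A/\sqrt s$ and $g_h=g(\cdot-h)$. By data processing, $I$ is at most the mutual information between $\Gamma$ and $h\Gamma+\eta$. Bounding KL divergence by $\chi^2$ divergence gives

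$$I\le\int\frac{(g-g_h)^2}{2(g+g_h)}\le\int(\sqrt g-\sqrt{g_h})^2\le h^2\int\big((\sqrt g)'\big)^2=\frac{\pi^2}4\cdot\frac{s\wedge1}s.$$

Since $B\wedge1\le4(s\wedge1)$, the last claim follows. ∎

## C MISSING PROOFS FOR MAIN RESULTS

### C.1 Proof of Proposition 1

Fix $x$, $a\ne b$ and $t\in[-1,1]$. We repeatedly use the inequality $(\lambda-T)_+\le\lambda^2/(4T)$.

If $\Delta\le K$, then $\chi=0$ implies $|y|>K/\theta$, and hence $|\xi|>K/(2\theta)\ge1$. Therefore

$$\mathbb E_x|\xi|(1-\chi)\le2\theta b/K\le2\Delta/K\qquad\text{when }\Delta\le K. \tag{7}$$

*Step 1: $|\mathbb E_xR(Y,\mu)-b|\le7\Delta/K$.*

If $\Delta\le K$, then

$$|R(y,\mu)-\xi^2|\le(1-\chi)|y^2-\xi^2|+(\xi^2-T)_+\le3|\xi|(1-\chi)+\frac{\xi^4}{4T},$$

and the claim follows from (4) and (7).

If $\Delta>K$, then $R=y^2\wedge T$ and $T\ge K^2$. We have $\mathbb E_xY^2=b+\mu^2$ and $\mathbb E_xY^4\le8(bN(b)+1)$. Thus

$$|\mathbb E_xR-b|\le1+\frac{2(bN(b)+1)}T\le2+\frac{2\Delta}K\le\frac{4\Delta}K.$$

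In both cases, $\mathbb E_xJ\ge w\Delta/2-7w\Delta/K=0.493\,\ell$.

*Step 2: $\mathbb E_xH\le0.165\,\ell$.*

We may assume $a<b$ and $\Delta\le K$, since otherwise $H=0$. Let $g=t-\mu$, so that $|g|\le2$.

If $|g|\le4\sqrt b$, then $\zeta_t=|\xi-g|$, and $H/w\le2g\xi\chi+\zeta^4/(4T)$. Since $\mathbb E_x\xi\chi=-\mathbb E_x\xi(1-\chi)$, equations (4), (5) and (7) give

$$\mathbb E_xH/w\le\frac{8\Delta}K+\frac{625\Delta}{4K}\le0.165\,\Delta.$$

If $|g|>4\sqrt b$, then $\sqrt b<1/2$. The event $|\xi|\le2\sqrt b$ has conditional probability at least $3/4$. On this event $|y|\le2$, so $\chi=1$. Also on this event $\zeta_t^2\wedge T\ge4b$. Hence $\mathbb E_xH/w\le b-3b<0$.

Subtracting the two bounds and integrating over $x$ proves the proposition. ∎

### C.2 Proof of Proposition 2

Let $\mathcal G_r=\{v\in\mathcal G:L_\gamma(v)\le r\}$.

*The variance term.* By Lemmas 1 and 3, the class $\{J_v:v\in\mathcal G_r\}$ satisfies the hypotheses of Lemma 2 with $U=K\Lambda$, $d=0$ and $G=\sup_a|J(\cdot,a)|$. Here $V\le k\log(e+D/r)$. This bounds the first part of $W_r$ as claimed, with probability at least $1-e^{-t}$.

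*The mean term.* Write $F_v(z)=F(z,v(x))$ and $\Phi_v(z)=\Phi(z,v(x))$, and let

$$\mathcal H=\{H_{v,f}:v\in\mathcal G_r,\ f\in\mathcal F\}\cup\{F_v:v\in\mathcal G_r\}.$$

By Lemma 4(i), every $h\in\mathcal H$ satisfies $|h|\le U$ and $Ph^2\le Ur$ with $U=8K\beta$. The envelopes $F_v$ belong to $\mathcal H$, so $\|F_v\|_n\le\rho$ for all $v\in\mathcal G_r$. We verify (6) in two steps, with $G$ from Lemma 4(ii).

First, by Lemma 1 there are $v_1,\dots,v_p\in\mathcal G_r$ such that the $\Phi_{v_i}$ form an $\eta/2$-net of $\{\Phi_v:v\in\mathcal G_r\}$, with $\log p\le Ck\log(e+\|G\|_n/\eta)$. If $\|\Phi_v-\Phi_{v_i}\|_n\le\eta/2$, then Lemma 4(ii) gives $\|H_{v,f}-H_{v_i,f}\|_n\le\eta/2$ for every $f$. It also gives $\|F_v-F_{v_i}\|_n\le\eta/2$.

Second, fix $i$. The map $t\mapsto H(z,v_i(x),t)$ is nondecreasing for $t\le y$ and nonincreasing for $t\ge y$, and it is bounded by $F_{v_i}(z)$. By Lemma 1, the class $\{H_{v_i,f}:f\in\mathcal F\}$ has an $\eta/2$-net of log-cardinality at most $Cd\log(e+\rho/\eta)$.

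These nets, together with the functions $F_{v_i}$, form an $\eta$-net of $\mathcal H$. This proves (6), and Lemma 2 applies with

$$UV\le C\beta d+C\beta k\log\Big(e+\frac{\Lambda D}{\beta r}\Big)\le C\beta d+C\Lambda k\log\Big(e+\frac Dr\Big).$$

The last step uses $\beta\le\Lambda$ and the monotonicity of $x\mapsto x\log(e+y/x)$. Since also $Ut\le C\Lambda t$, a union bound over the two terms completes the proof. ∎

### C.3 Proof of Theorem 1

Let $n\ge C_0\,\mathfrak n_\gamma(\varepsilon,\delta)$. In particular $\Lambda/n\le\varepsilon/C_0$. For $j\ge0$, apply Proposition 2 with $r_j=2^j\varepsilon$ and $t_j=\log(1/\delta)+j+2$. The failure probabilities sum to less than $\delta$. The corresponding values of $\phi$ satisfy

$$\phi_j\le(j+3)\varepsilon/C_0\le3r_j/C_0.$$

So, for a large universal $C_0\ge20$, with probability at least $1-\delta$ we have $W_{r_j}\le r_j/20$ for all $j$.

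Work on this event. For $v\in\mathcal G$, take the least $j$ with $L_\gamma(v)\le r_j$. Then $r_j\le\varepsilon+2L_\gamma(v)$. By (3) and Proposition 1,

$$S(v,v^\star)-S(v^\star,v)\ge0.3\,L_\gamma(v)-r_j/20\ge0.2\,L_\gamma(v)-\varepsilon/20. \tag{8}$$

Since (8) holds for every $v$, we get $\Upsilon(v^\star)\le\varepsilon/20$. Hence $\Upsilon(\widehat v_\gamma)\le\varepsilon/20+\Lambda/n\le\varepsilon/10$. Applying (8) to $v=\widehat v_\gamma$ gives $0.2\,L_\gamma(\widehat v_\gamma)\le0.15\,\varepsilon$. ∎

### C.4 Proof of Theorem 2

Write $\|\cdot\|$ for the $L_2$ norm under the law of $X$. We first prove a statement at a single variance level.

**Claim.** *Let $s>0$, $B\ge2s$, $\delta\le1/8$ and $\varepsilon\le c(s\wedge1)^2$. There are classes of pseudo-dimensions at most $d$ and $k$, with means in $[-1,1]$ and variances in $[s,2s]$, and a family of DGPs with a common law of $X$ and with $\xi^2\le B$, such that achieving $\|\widehat v-v^\star\|^2\le\varepsilon$ with probability at least $1-\delta$ on the whole family requires*

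$$n\ge\frac{cs}\varepsilon\Big[Bk\log\Big(e+\frac{s^2}\varepsilon\Big)+B\log\frac1\delta+(B\wedge1)d\Big].$$

It suffices to give one construction for each term and use the one for the largest term. In each construction, distinct variance functions have squared distance at least $5\varepsilon$. An accurate estimator therefore identifies the true one with error probability at most $\delta$.

In the first two constructions, $\mathcal F=\{0\}$. Given $X=x$, the response equals $\pm\sqrt B$ with probability $v^\star(x)/(2B)$ each, and is zero otherwise. Let $\pi_0=s/B\le1/2$. The KL divergence of this conditional law at variance $3s/2$ from the one at variance $s$ is at most

$$\frac{(\pi_0/2)^2}{\pi_0(1-\pi_0)}\le\frac s{2B}.$$

*The term in $k$.* Let $q=\lfloor s^2/(20\varepsilon)\rfloor$, which is at least $256$ for small $c$. Let $X$ be uniform on $[k]\times[q]$. For $\omega\in[q]^k$, put $v_\omega(i,j)=s+\frac s2\mathbf 1\{j=\omega_i\}$. Each function takes its larger value at only $k$ points, so the pseudo-dimension is at most $k$.

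A Hamming ball of radius $k/2$ in $[q]^k$ has at most $2^kq^{k/2}$ elements. So there is a set $\Omega$ of at least $(q/4)^{k/2}$ words with pairwise distances greater than $k/2$. Distinct words in $\Omega$ satisfy $\|v_\omega-v_{\omega'}\|^2\ge s^2/(4q)\ge5\varepsilon$. Fano's inequality, with reference variance $v\equiv s$, gives

$$\frac7{16}\,k\log\frac q4\le\frac{ns}{2Bq}+\log2.$$

Hence $n\ge c(B/s)\,kq\log q$, which is the first term.

*The term in $\delta$.* Let $\mathcal X=\{0,1\}$ with $\mathbb P(X=1)=20\varepsilon/s^2$. Let $v(0)=s$ and $v(1)\in\{s,3s/2\}$. The two candidates have squared distance $5\varepsilon$. By (F4),

$$\frac{10n\varepsilon}{sB}\ge\log\frac1{4\delta}\ge\frac13\log\frac1\delta.$$

*The term in $d$.* For $d<40$ this term is dominated by the previous one, so let $d\ge40$. Take $A,Q,\xi,\Gamma,\bar s,\nu,I$ from Lemma 5. Let $\mathcal X=\{\circ\}\cup\mathbb F_Q^d$. Spread mass $p=5\varepsilon/\nu^2$ uniformly on $\mathbb F_Q^d$ and put the rest on $\circ$. For small $c$ we have $p\le1$.

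Let $\Omega$ be the set of vectors in $\mathbb F_Q^d$ with first coordinate $1$. For $x\in\mathbb F_Q^d$, define

$$f_\omega(x)=A\,\mathbf 1\{\langle\omega,x\rangle=0\}\quad(\omega\in\Omega),\qquad \bar f(x)=A/Q,$$

and let all these functions vanish at $\circ$. Put

$$\mathcal F=\{f_\omega:\omega\in\Omega\}\cup\{\bar f\},\qquad \mathcal G=\big\{\bar s,\ \bar s+\nu\mathbf 1\{x\ne\circ\}\big\}.$$

We check the pseudo-dimension of $\mathcal F$. A set shattered by the $f_\omega$ does not contain $\circ$. It is linearly independent, because a hyperplane that contains some vectors contains their span. It also lies inside one hyperplane, so it has at most $d-1$ points. Adding one function raises the pseudo-dimension by at most one, so $\mathcal F$ has pseudo-dimension at most $d$.

Consider the following DGPs, where $X$, $\Gamma$ and $\xi$ are independent:

$$P_\omega:\ Y=f_\omega(X)+\xi,\qquad\qquad \bar P:\ Y=A\Gamma\,\mathbf 1\{X\ne\circ\}+\xi.$$

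Under $P_\omega$ the variance is the first element of $\mathcal G$. Under $\bar P$ the mean is $\bar f$ and the variance is the second element. The noise is always bounded by $\sqrt B$, and the two variances have squared distance $p\nu^2=5\varepsilon$. An accurate estimator therefore forces

$$\mathrm{TV}\Big(\bar P^n,\ \frac1{|\Omega|}\sum_\omega P_\omega^n\Big)\ge\frac34. \tag{9}$$

We now bound this distance from above by soft covering. Let $\lambda(j,y)$ be the density of the law of $Aj+\xi$ with respect to the law of $A\Gamma+\xi$, so that $\mathbb E_\Gamma\lambda(\Gamma,y)=1$. Then

$$\mathcal L_\omega:=\frac{dP_\omega^n}{d\bar P^n}=\prod_{i:X_i\ne\circ}\lambda\big(\mathbf 1\{\langle\omega,X_i\rangle=0\},\,Y_i\big).$$

Distinct $\omega,\omega'\in\Omega$ are linearly independent. So under $\bar P$, given $X\neq\circ$, the values $\langle\omega,X\rangle$ and $\langle\omega',X\rangle$ are independent and uniform, and they are independent of $Y$. Writing $\bar{\mathbb E}$ for expectation under $\bar P^n$, we obtain

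$$\bar{\mathbb E}\,\mathcal L_\omega\mathcal L_{\omega'}=1\quad(\omega\ne\omega'),\qquad \mathrm{KL}(P_\omega^n\|\bar P^n)=npI.$$

Let $\alpha=P_\omega^n(\mathcal L_\omega>|\Omega|^{1/2})$, which does not depend on $\omega$. Under $P_\omega^n$, the negative part of $\log\mathcal L_\omega$ has mean at most $1/e$. Markov's inequality then gives

$$\alpha\le\frac{2(npI+1)}{\log|\Omega|}.$$

Let $\mathcal L'$ be the average over $\omega$ of $\mathcal L_\omega\mathbf 1\{\mathcal L_\omega\le|\Omega|^{1/2}\}$. Then $\bar{\mathbb E}\mathcal L'=1-\alpha$ and $\bar{\mathbb E}(\mathcal L')^2\le1+|\Omega|^{-1/2}$. The distance in (9) is at most $\bar{\mathbb E}(1-\mathcal L')_+$. Therefore

$$\frac9{16}\le\bar{\mathbb E}(1-\mathcal L')^2\le|\Omega|^{-1/2}+2\alpha\le|\Omega|^{-1/2}+\frac{4(npI+1)}{\log|\Omega|}.$$

Since $\log|\Omega|=(d-1)\log Q\ge27$, this gives $npI\ge(d-1)(\log Q)/10$. Substituting $p$ and the bound on $I$ from Lemma 5 yields $n\ge c\,s(B\wedge1)d/\varepsilon$. This proves the Claim.

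*Reduction to the Claim.* Take $s=M/2$ if $\gamma\le1$ and $s=m$ if $\gamma=2$, and let $B=N(s)$. Then $[s,2s]\subseteq[m,M]$, $B\ge2s$, and $\xi^2\le B$ implies $\xi^2\le N(v^\star(X))$.

Clipping an estimator to $[s,2s]$ does not increase its $\ell_\gamma$ loss. On that interval, $\ell_0\le(2s)^\gamma\ell_\gamma$. We may therefore apply the Claim with accuracy $(2s)^\gamma\varepsilon$. Since $s^{1-\gamma}B\asymp\Lambda$, $s^{1-\gamma}(B\wedge1)\asymp\beta$ and $s^{2-\gamma}\asymp D$, the theorem follows. ∎

### C.5 Proof of Corollary 1

Use case (N1). Part (i) is Theorems 1 and 2 with $\gamma=0$.

For the upper bound in (ii), apply Theorem 1 with $\gamma=2$ and accuracy $m^2\varepsilon$, and use (2). For the lower bound, note that $(a-b)^2\le16m^4(1/a-1/b)^2$ on $[m,2m]$. Clip the estimator to this interval, and apply the Claim with $s=m$, $B=M$ and accuracy $16m^4\varepsilon$.

For (iii), take $\gamma=1$, so that $\Lambda=D=M$ and $\beta=M\wedge1$. By (2), accuracy $\varepsilon/M$ in $L_1$ gives (i). Accuracy $m^3\varepsilon$ in $L_1$ gives (ii) with the logarithm replaced by $\log(e+M/(m^3\varepsilon))$. If $\varepsilon\le1/(mM)$, then $M/(m^3\varepsilon)\le(m^2\varepsilon)^{-2}$, so the two logarithms have the same order. ∎

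### C.6 Proof of Theorem 3

Let $d'=d-1$, and let $q$ be the least positive integer with $q\log q\ge100n/(Md')$. By taking $C$ large, we may assume that $q$ exceeds any given universal constant. Minimality then gives $q\log q\le200n/(Md')$. Below, "with high probability" means with probability tending to one as $q\to\infty$, uniformly in the other parameters.

Let $\mathcal X=\{\circ\}\cup[d'q]$. Put mass $p=1/(100q)$ on $\circ$, and spread the rest uniformly over the other points, which we call cells. Let $Y=\tau$ at $\circ$ and $Y=\sqrt M\tau$ on the cells, so that $\mu^\star=0$. Define

$$\mathcal F=\{0\}\cup\big\{\mathbf 1_{E\cup\{\circ\}}:E\subseteq[d'q],\ |E|=d'\big\},\qquad \mathcal G=\{v^\star,v'\},$$

where $v'(\circ)=2$ and $v'=M$ on the cells. The pseudo-dimensions are at most $d$ and $1$. The expected count in a cell, $\lambda=n(1-p)/(d'q)$, satisfies

$$\frac{M\log q}{400}\le\lambda\le\frac{M\log q}{100}.$$

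Call a cell *good* if its count $j$ lies in $[\lambda/2,2\lambda]$ and its $j$ signs sum to at least $j/\sqrt M$. By Chebyshev's and Markov's inequalities, with probability at least $1-8/\lambda$ at least half of the cells have counts in this range.

Consider such a cell, and split its signs into at most $1+8j/M$ blocks, each of length at most $M/4$. By the Paley–Zygmund inequality and symmetry, a block of length $l$ has sum at least $\sqrt l/2\ge l/\sqrt M$ with probability at least $3/32$. So, given the inputs, the cell is good with probability at least

$$e^{-3(1+16\lambda/M)}\ge e^{-3}q^{-1/2}.$$

These events are conditionally independent across cells, and the expected number of good cells is at least $d'\sqrt q/(2e^3)$. Hence there are at least $d'$ good cells with high probability.

Since $np\ge\lambda/100$, the following also holds with high probability: the count at $\circ$ lies in $[np/2,2np]$, and the signs at $\circ$ have average less than $1/4$.

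Work on these events. Changing the fitted value from $0$ to $1$ on a good cell with count $j$ lowers the residual sum of squares by at least $j\ge\lambda/2$. The same change at $\circ$ raises it by at most $6np<d'\lambda/2$. So the zero function is not a least-squares solution, and $\widehat\mu(\circ)=1$.

The average squared residual at $\circ$ then exceeds $3/2$. The MSE loss prefers $v'$ when this average exceeds $3/2$, and the NLL loss prefers $v'$ when it exceeds $2\log2<3/2$. Both estimators therefore equal $v'$, which has variance error $p$ and precision error $p/4$. Finally, since $q^2\ge n/(Md)$,

$$p\ge\frac{Md'\log q}{20000\,n}\ge c\,\frac{Md}n\log\frac n{Md}.\qquad∎$$
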